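# Cross-Validation for Every Penalty: An Oracle Inequality for the Refitted Estimator, without Convexity or Stability

Claude

*Autonomous unpublished manuscript*

**Abstract:** Least-squares estimators with nonconvex penalties, such as the logarithmic penalty and best-subset selection, can jump when the data or the tuning parameter change slightly. Standard cross-validation theory then says little about the estimator that is actually reported, which is refitted on the full sample. We prove an oracle inequality for this estimator that holds for an arbitrary penalty on a bounded parameter set. The model is linear with Gaussian design, and the dimension and covariance are unrestricted. When $K$-fold cross-validation chooses a bound on the penalty, the refit is as accurate as the best training fits in a search that may cover the whole path, short of interpolation. The remainder is of order $\sigma\sqrt{\log n/n}$. The gap between validation and training errors must be below a constant multiple of the noise variance, and the leading constant tends to one as that gap vanishes. The main tool is a geometric theorem: the regularization path of every penalty has Gaussian width at most that of polynomially many points. Examples show that the conditions on the gap and on interpolation cannot be dropped. They also show that refitting at the same Lagrange multiplier can fail completely, and we give an observable check that rules out this failure.

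## 1. Introduction

The L-PASSO estimator of Ghosh, Gupta and Ghosh (2026) penalizes least squares by $\sum_j\log(1+|\beta_j|/\tau)$. Those authors show that its solution jumps when $\tau$ is small, even with one predictor. They tune it by validation in simulations and by five-fold cross-validation on data. Their tuning theorem, however, concerns BIC in fixed dimension, and they leave high-dimensional tuning open.

The difficulty is not special to the logarithm. Breiman (1996) argued that unstable estimators are hard to tune, and Fan and Li (2001) made continuity a requirement for a good penalty. There are two obstacles to a general theory. First, a path can be very complicated: even the LASSO path can have exponentially many pieces (Mairal and Yu, 2012), so a search along it might overfit the validation data. Second, cross-validation evaluates the training fits but reports the full-sample fit, and for an estimator that jumps these can be far apart.

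This paper removes both obstacles for Gaussian designs. Let $\delta(\beta)^2$ be the excess prediction error. Let $\widehat\beta(t)$ be the least-squares fit subject to $P(\beta)\le t$, where $P$ is any penalty, and let $\bar\delta(t)$ be the root mean square of $\delta$ over the $K$ training fits. If $\Gamma$ is the cross-validation error minus the training error at the selected $\hat t$, we show that

$$\delta\big(\widehat\beta(\hat t)\big)\le\Big(1+C\nu+C\sqrt{\Gamma}/\sigma\Big)\inf_t\bar\delta(t)+C\sigma\nu,\qquad \nu\asymp\sqrt{\frac{\log n}{n}},\tag{1}$$

whenever $\Gamma\le c\sigma^2$. The constants depend only on $K$, and the dimension does not appear. No convexity, continuity, separability, sparsity or eigenvalue condition is used.

**Contributions.**

1. *Structure (Section 2).* The refit solves every training problem up to an error $\Gamma$.
2. *Width of the path (Section 3).* Within radius $r$ of the truth, the path of any penalty has Gaussian width $O(r\sqrt{\log n})$. Approximate minimizers also form a set of small width.
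3. *Validation (Section 4).* Searching the whole path costs no more than searching a grid of polynomial size.
4. *The refit (Section 5).* Each fold assesses the refit accurately, although the refit has seen that fold. This gives a guarantee for tuning a multiplier $\lambda$.
5. *Oracle inequality (Section 6), the main result.* We prove (1). For the log penalty with small $\tau$ it gives the rate $(s\log(ep/s)+\log n)/n$ under every correlation structure.
6. *Sharpness (Section 7).* The conditions on the gap, on interpolation and on the refit at a multiplier cannot be dropped. For a single split the factor $\log n$ is necessary.

**Relation to cross-validation theory.** General oracle inequalities for cross-validation concern training-sample fits or their averages, over a candidate family of controlled complexity (Wegkamp, 2003; van der Vaart, Dudoit and van der Laan, 2006). Lecué and Mitchell (2012) also treat the refit, under convexity assumptions on the learning rule. Bousquet and Elisseeff (2002) rely on algorithmic stability.

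The refitted LASSO was analyzed by Homrighausen and McDonald (2017), Miolane and Montanari (2021), and Chetverikov, Liao and Chernozhukov (2021). The last paper allows non-Gaussian designs, obtains the optimal rate up to a logarithmic factor, and explains why the general theory does not reach the refit. Feng and Yu (2019) and Chaudhuri and Chatterjee (2023) cover some nonconvex estimators by modifying cross-validation. We know of no earlier guarantee for the refit that holds for all penalties.

**Closely related work.** That random data simplify a parametric optimization problem is the theme of smoothed analysis; see Beier and Vöcking (2004) for Pareto sets and Li and Singer (2018) for the LASSO path. Studying near-maximizers through a correlated copy of the data is a device from the theory of Gaussian fields (Chatterjee, 2014b; Ding, Eldan and Zhai, 2015). Chatterjee (2014a) described the error of convex-constrained least squares through localized widths, and Section 6 uses the same localization without convexity. The lower bound in Lemma 6.1 is a version of the optimistic rates of Zhou, Koehler, Sutherland and Srebro (2024).

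**General notation.** For a set $I$ of observations, $L_I(\beta)=|I|^{-1}\sum_{i\in I}(y_i-x_i^\top\beta)^2$. We write $L$, $L_k$ and $L_{-k}$ for the full sample, fold $k$ and its complement. Put $\delta(\beta)=\|\Sigma^{1/2}(\beta-\beta^*)\|$. The Gaussian width of a bounded set is $w(A)=\mathbb E\sup_{\beta\in A}\langle Z,\beta\rangle$ with $Z$ standard normal, and $w(\emptyset)=0$. The positive constants $c$ and $C$ depend only on $K$ and may change from line to line.

## 2. The estimator and its structure

**Assumption 2.1.** The pairs $(x_i,y_i)$, $i\le n$, are i.i.d., with $x_i\sim N(0,\Sigma)$, $\Sigma\succ0$, and $y_i=x_i^\top\beta^*+\varepsilon_i$, where $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $x_i$. There are $K\ge2$ fixed folds of equal size. The penalty $P:\mathbb R^p\to[0,\infty]$ is nonrandom, lower semicontinuous and not identically infinite. For some $B\ge2$, $\delta(\beta)\le B\sigma$ whenever $P(\beta)<\infty$. For a given $\alpha\in(0,1)$,

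$$\ell=\log(nB/\alpha),\qquad \nu=\sqrt{\ell/n}\le c.$$

**Definition 2.2** (Cross-validation). The *penalized form* minimizes $L_I+\lambda P$ with $\lambda>0$. The *budget form* minimizes $L_I$ subject to $P\le t$. Write $\theta$ for the tuning value $\lambda$ or $t$. Let $\widehat\beta_{-k}(\theta)$ and $\widehat\beta(\theta)$ be any global minimizers on the $k$th training sample and on the full sample. Put

$$\mathrm{CV}=\frac1K\sum_kL_k(\widehat\beta_{-k}),\qquad \mathrm{TR}=\frac1K\sum_kL_{-k}(\widehat\beta_{-k}),\qquad \bar\delta^{\,2}=\frac1K\sum_k\delta(\widehat\beta_{-k})^2.$$

The *gap* is $\Gamma=\mathrm{CV}-\mathrm{TR}$. A tuning value is *regular* if $L_{-k}(\widehat\beta_{-k})\ge\sigma^2/B^2$ for every $k$.

*Remark* 2.3. Since $B$ enters only through its logarithm, it can be any power of $n$. Regularity then excludes only fits that almost interpolate. If $\Sigma_{jj}\le1$, the condition on the domain holds after restricting $P$ to an $\ell_1$ ball of radius $B\sigma/2$ that contains $\beta^*$.

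From now on $\beta$ ranges over $\{P<\infty\}$. Define its *slack* on the $k$th training sample by

$$\Delta_k(\beta)=L_{-k}(\beta)-\min\{L_{-k}(\beta'):P(\beta')\le P(\beta)\}.$$

**Proposition 2.4** (The refit nearly solves each training problem). *In either form, $\Delta_k(\widehat\beta_{-k})=0$ and $\sum_k\Delta_k(\widehat\beta)\le\Gamma$. In particular $\Gamma\ge0$. In the budget form, moreover,*

$$L_{-k}(\widehat\beta)\le L_{-k}(\widehat\beta_{-k})+\Gamma,\qquad \mathrm{TR}\le L(\widehat\beta)\le\mathrm{CV}.$$

*Proof.* Both forms minimize $Q_I=L_I+\phi(P)$ with $\phi$ nondecreasing. Hence $\Delta_k(\beta)\le Q_{-k}(\beta)-\min Q_{-k}$ whenever $Q_{-k}(\beta)$ is finite. The full objective $Q$ is the average of the $Q_{-k}$, and $Q-Q_{-k}=(L_k-L_{-k})/K$. Therefore

$$\sum_k\big[Q_{-k}(\widehat\beta)-Q_{-k}(\widehat\beta_{-k})\big]=\sum_k\big[Q(\widehat\beta)-Q_{-k}(\widehat\beta_{-k})\big]\le\sum_k\big[Q(\widehat\beta_{-k})-Q_{-k}(\widehat\beta_{-k})\big]=\Gamma .$$

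Every term on the left is nonnegative. In the budget form $Q_I=L_I$ on the feasible set, and the left side equals $K(L(\widehat\beta)-\mathrm{TR})$. □

**Conventions.** The class of penalties is invariant under affine changes of the parameter. In proofs we therefore take $\Sigma=I$, $\beta^*=0$ and $\sigma=1$, so that $y=\varepsilon$ and $\delta(\beta)=\|\beta\|$. Statements that display $\sigma$ are in the original units, and the others are normalized.

Call an event *likely* if it fails with probability at most $Ce^{-10\ell}$. Sections 3 to 6 use at most $C(nB)^2$ likely events, so their intersection $\mathcal E$ has probability at least $1-\alpha$. It includes the event that $|L_I(0)-1|\le C\nu$ for the full sample, the folds and the training samples.

We use Gaussian concentration, the Sudakov–Fernique inequality and four further facts. In these, $X$ is an $N\times p$ standard Gaussian matrix and $A$ is a nonempty subset of the ball of radius $r$ about zero.

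(F1) With probability at least $1-2e^{-x^2}$, $\sup_A\big|\|X\beta\|-\sqrt N\|\beta\|\big|\le C(w(A)+xr)$ (Liaw, Mehrabian, Plan and Vershynin, 2017).

(F2) If $A$ is compact, $\varepsilon$ is fixed, and $W\in\mathbb R^N$ and $Z\in\mathbb R^p$ are independent standard normal, then for every $z$

$$\mathbb P\Big(\min_A\|\varepsilon-X\beta\|<z\Big)\le2\,\mathbb P\Big(\min_A\big[\,\|\varepsilon+\|\beta\|W\|-\langle Z,\beta\rangle\big]\le z\Big).$$

This is the comparison theorem of Gordon (1985), in the form of Thrampoulidis, Oymak and Hassibi (2015). It needs no convexity.

(F3) If $0\le z\le w(A)$, some finite nonempty $A'\subseteq A$ has $z-r\le w(A')\le z$. Indeed, finite subsets approximate $w(A)$, a singleton has width zero, and adding a point raises the width by at most $2r/\sqrt{2\pi}<r$.

(F4) For a bounded nested family of nonempty compact sets, the width of the union is the supremum of the widths. The intersection is nonempty, and its width is the infimum. Both follow from monotone convergence of the support functions.

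## 3. The width of the path

The only property of $P$ used in this section is that its sublevel sets are nested. We exploit it by bracketing, as in the Glivenko–Cantelli theorem.

**Lemma 3.1** (Ordered families). *Let $\mathcal F$ be a family of 1-Lipschitz functions $\mathbb R^d\to[0,H]$ that is totally ordered pointwise. Let $Z$ and $Z'$ be standard normal. With probability at least $1-2(H+1)e^{-x^2/2}$,*

$$f(Z)\le f(Z')+2x+1\qquad\text{for all }f\in\mathcal F.$$

*Proof.* For an integer $0\le i\le H$, consider the members with $\mathbb Ef\in[i,i+1)$, if there are any. Their supremum $f^+$ and infimum $f^-$ are 1-Lipschitz. By separability and the total order, each is a monotone limit of such members. So $\mathbb Ef^+\le i+1$ and $\mathbb Ef^-\ge i$. Concentration gives $f^+(Z)\le i+1+x$ and $f^-(Z')\ge i-x$, except with probability $2e^{-x^2/2}$. Sum over $i$. □

The next lemma is the key step. A small perturbation of the data cannot improve the optimal value much, at any budget. A wide set of near-minimizers, however, would contain a point that gains a lot from the perturbation.

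**Lemma 3.2** (Near-minimizers). *Fix $k$, $r\in[\nu,4B]$ and $q\in[(nB)^{-2},\min\{r,1\}]$, and let $N$ be the training size. There is a likely event, determined by the $k$th training sample, on which the following holds for all $\varrho\in[2q,1]$ and $d,\xi\ge0$. If every point of a set $A$ satisfies*

$$\|\beta\|\le r,\qquad\Delta_k(\beta)\le d,\qquad L_{-k}(\beta)\ge\max\{\varrho^2,\ L_{-k}(0)-\xi\},$$

*then*

$$\min\Big\{\frac{w(A)}{r\sqrt N},1\Big\}\le C\nu+\frac C\varrho\Big(\frac dq+q+\frac{q\xi}{r^2}\Big).$$

*Proof.* Let $(\varepsilon,X)$ be the training data and $(\tilde\varepsilon,\tilde X)$ an independent copy. With $a=\sqrt{1-q^2}$ and $b=\sqrt{1-q^2/r^2}$, put

$$\varepsilon'=a\varepsilon+q\tilde\varepsilon,\qquad X'=bX+(q/r)\tilde X.$$

For each $t$ with a nonempty feasible set, let $m_t=\min\{\|\varepsilon-X\beta\|:P(\beta)\le t,\ \|\beta\|\le r\}$. Define $m_t'$ in the same way from $(\varepsilon',X')$.

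*Step 1: the optimal values barely move.* The two data sets have the same joint law as

$$\big(\sqrt a\,\varepsilon^0+\sqrt{1-a}\,Z_1,\ \sqrt b\,X^0+\sqrt{1-b}\,Z_2\big),\qquad\big(\sqrt a\,\varepsilon^0+\sqrt{1-a}\,Z_1',\ \sqrt b\,X^0+\sqrt{1-b}\,Z_2'\big),$$

where all six arrays are independent standard normal. Condition on $(\varepsilon^0,X^0)$. Since $1-a\le q^2$ and $(1-b)r^2\le q^2$, each $m_t$ is a $\sqrt2q$-Lipschitz function of $(Z_1,Z_2)$. These functions are ordered in $t$.

By (F4) the feasible sets have a common point, so it is likely that $m_t\le2\sqrt N(1+r)$ for all $t$. Truncate at this level, divide by $\sqrt2q$, and apply Lemma 3.1 with $H\le C(nB)^3$ and $x=C\sqrt\ell$. It is then likely that

$$m_t'\ge m_t-Cq\sqrt\ell\qquad\text{for all }t.\tag{2}$$

By Markov's inequality, on a likely event for $(\varepsilon,X)$ the conditional probability of (2) is at least $1/2$, and $\|\varepsilon\|\le2\sqrt N$. Fix such data and a nonempty set $A$ as in the statement.

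*Step 2: a wide set gains from the perturbation.* Let $z=\min\{w(A)/r,\sqrt N\}$. The claim is trivial if $z<4$, so assume $z\ge4$. By (F3), choose a finite $A'\subseteq A$ with $z-1\le w(A')/r\le z$. For $\beta\in A'$ write

$$\varepsilon'-X'\beta=f_\beta+q\tilde Gv_\beta,\qquad f_\beta=a\varepsilon-bX\beta,\quad \tilde G=[\tilde\varepsilon,\tilde X],\quad v_\beta=(1,-\beta/r).$$

Choose unit vectors $u_\beta$ with $f_\beta=\|f_\beta\|u_\beta$. Because $\langle v_\beta,v_{\beta'}\rangle\ge0$,

$$\|u_\beta v_\beta^\top-u_{\beta'}v_{\beta'}^\top\|_F\ge\|v_\beta-v_{\beta'}\|=\|\beta-\beta'\|/r.$$

By Sudakov–Fernique, $\max_{A'}(-u_\beta^\top\tilde Gv_\beta)$ has mean at least $z-1$. It is $\sqrt2$-Lipschitz in $\tilde G$, so it is at least $z-4$ with probability above $0.8$. By (F1), $\max_{A'}\|\tilde Gv_\beta\|\le C\sqrt N$ with probability at least $0.9$. Some $\tilde G$ therefore satisfies both bounds and (2). Fix it, and fix a maximizing $\beta$.

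*Step 3: comparison.* Let $e=\varepsilon-X\beta$, so that $f_\beta=be+(a-b)\varepsilon$. If $r\le1$, then $0\le a-b\le q^2/r^2$, and $\|f_\beta\|\le\|e\|+(q^2/r^2)(\|\varepsilon\|-\|e\|)_+$. If $r>1$, then $0\le b-a\le q^2$, and $\|f_\beta\|\le\|e\|+q^2\|\varepsilon\|$. Since $\|\varepsilon\|-\|e\|\le\sqrt N\xi/\varrho$, in both cases

$$\|f_\beta\|\le M:=\|e\|+\sqrt N\Big(2q^2+\frac{q^2\xi}{\varrho r^2}\Big).$$

We have $M\ge\varrho\sqrt N\ge2q(z-4)$, so $x\mapsto x^2-2q(z-4)x$ is maximized over $[0,M]$ at $M$. Hence $\|\varepsilon'-X'\beta\|^2\le M^2-2q(z-4)M+Cq^2N$. For $t=P(\beta)$ this gives

$$m_t'\le M-q(z-4)+Cq^2\sqrt N/\varrho.$$

On the other hand, $\Delta_k(\beta)\le d$ gives $m_t\ge\|e\|-\sqrt Nd/\varrho$. Substitute both bounds in (2) and divide by $q\sqrt N$. □

Let $\mathcal G=\{2^i\nu:i=0,1,\dots\}\cap(0,4B]$. For $r,g\in\mathcal G$ define

$$A_k(r)=\{\beta:\|\beta\|\le r,\ \Delta_k(\beta)=0,\ L_{-k}(\beta)\ge B^{-2}\},$$

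$$A_k(r,g)=\big\{\beta:\|\beta\|\le r,\ \Delta_k(\beta)\le g^2,\ L_{-k}(\beta)\ge\max\{1/(4K),\,L_{-k}(0)-r^2\}\big\}.$$

The first set contains every regular training fit of norm at most $r$, in both forms.

**Theorem 3.3** (Width of the path). *On $\mathcal E$, for all $k$ and all $r,g\in\mathcal G$ with $g\le\min\{r,c\}$,*

$$w(A_k(r))\le Cr\sqrt\ell,\qquad w(A_k(r,g))\le Crg\sqrt n.$$

*Proof.* For the first set apply Lemma 3.2 with $d=0$, $\xi=2$, $\varrho=1/B$ and $q=\nu^3/(2B)$. The right side is at most $C\nu$. For the second take $d=g^2$, $\xi=r^2$, $\varrho=(4K)^{-1/2}$ and $q=g$. The right side is at most $Cg$. Both bounds are below one, so they apply to $w(A)/(r\sqrt N)$. □

## 4. Validation along the whole path

Define the error of fold $k$ in assessing $\beta$ by

$$o_k(\beta)=\delta(\beta)^2-[L_k(\beta)-L_k(0)].$$

**Theorem 4.1** (Accuracy of validation). *On $\mathcal E$ the following hold for all $k$ and $\beta$, with $\delta=\delta(\beta)$.*

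*(a) If $\Delta_k(\beta)=0$ and $L_{-k}(\beta)\ge B^{-2}$, then $|o_k(\beta)|\le C\nu(\nu+\delta)(1+\delta)$.*

*(b) If $\Delta_k(\beta)\le g^2$ for some $g\in[\nu,c]$, and $L_{-k}(\beta)\ge1/(4K)$, then*

$$|o_k(\beta)|\le Cg\big(g+\delta+\sqrt{\xi_k}\big)(1+\delta),\qquad\xi_k=[L_{-k}(0)-L_{-k}(\beta)]_+.$$

*Proof.* Condition on the training sample, which determines the sets of Theorem 3.3. Each has radius at most $r$ and width at most $Crg\sqrt n$, where $g=\nu$ for $A_k(r)$. Let $(\varepsilon,X)$ now denote the fold, of size $m=n/K$. Then

$$o_k(\beta)=\big(\|\beta\|^2-\|X\beta\|^2/m\big)+2\|\varepsilon\|\langle Z,\beta\rangle/m,\qquad Z=X^\top\varepsilon/\|\varepsilon\|\sim N(0,I).$$

Apply (F1) to the first term, and concentration to the suprema of $\pm\langle Z,\beta\rangle$. It is likely that $|o_k|\le Cgr(1+r)$ throughout the set.

For (a), take the least $r\in\mathcal G$ with $r\ge\delta$. For (b), round $g$ up to $\mathcal G$ and take the least $r\in\mathcal G$ with $r\ge\max\{g,\delta,\sqrt{\xi_k}\}$. Since $\xi_k\le2$, we have $1+r\le C(1+\delta)$. □

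We shall use an elementary implication. For $x,y\ge0$ and sufficiently small $g>0$,

$$x^2\le y^2+Cg(g+x+x^2+y+y^2)\quad\Longrightarrow\quad x\le(1+C'g)y+C'g.\tag{3}$$

To see this, assume $x\ge\max\{y,g\}$ and divide by $x$, which gives $x-y\le Cg(3+2x)$.

**Theorem 4.2** (Oracle inequality before refitting). *On $\mathcal E$, let $\Lambda$ be any set of regular tuning values, possibly depending on the data, and let $\hat\theta$ minimize $\mathrm{CV}$ over $\Lambda$. In either form,*

$$\bar\delta(\hat\theta)\le(1+C\nu)\inf_\Lambda\bar\delta+C\sigma\nu.$$

*The same holds for a single split, with $L_k(\widehat\beta_{-k})$ and $\delta(\widehat\beta_{-k})$ in place of $\mathrm{CV}$ and $\bar\delta$.*

*Proof.* Averaging Theorem 4.1(a) over the folds gives, for every regular value,

$$|\mathrm{CV}-L(0)-\bar\delta^{\,2}|\le C\nu(\nu+\bar\delta+\bar\delta^{\,2}).\tag{4}$$

Apply this to both sides of $\mathrm{CV}(\hat\theta)\le\mathrm{CV}(\theta)$ and use (3). For a single split, omit the averaging. □

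If the minimum over $\Lambda$ is not attained, any value within $\sigma^2\nu^2$ of the infimum may be used, here and below. The proofs are unchanged.

## 5. The refitted estimator

Theorem 4.1 is uniform in $\beta$, so it applies to estimators that have seen the validation fold. By Proposition 2.4, the refit has the small slack that it requires.

**Theorem 5.1** (Every fold validates the refit). *On $\mathcal E$, consider any tuning value, in either form, with $\Gamma\le c$ and $L(\widehat\beta)\ge1/4$. Put $g=\nu+\sqrt\Gamma$ and $\delta=\delta(\widehat\beta)$. Then*

$$\max_k|o_k(\widehat\beta)|\le Cg(g+\delta+\delta^2).$$

*Proof.* By Proposition 2.4, $\Delta_k(\widehat\beta)\le g^2$ for all $k$. Since $L$ is the average of the $L_{-k}$, some $k$ has $L_{-k}(\widehat\beta)\ge1/4$. For this $k$, Theorem 4.1(b) gives $|o_k(\widehat\beta)|\le Cg(1+\delta^2)$, and hence $L_k(\widehat\beta)\ge1/4$. Every other training sample contains fold $k$. So $L_{-j}(\widehat\beta)\ge1/(4K)$ for all $j$, and Theorem 4.1(b) applies to every fold.

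Let $O=\max_j|o_j(\widehat\beta)|$. The difference $L_{-j}(0)-L_{-j}(\widehat\beta)$ is the average of $o_i(\widehat\beta)-\delta^2$ over $i\ne j$. Thus $\xi_j\le\min\{O,2\}$, and

$$O\le Cg\big(g+\delta+\sqrt{\min\{O,2\}}\big)(1+\delta).$$

If $\delta\ge1$, this gives $O\le Cg\delta^2$. If $\delta<1$, solving for $O$ gives $O\le Cg(g+\delta)$. □

**Corollary 5.2** (Refitting at the same multiplier). *On $\mathcal E$, let $\hat\lambda$ minimize $\mathrm{CV}$ over a set $\Lambda$ of regular multipliers. Suppose that, at $\hat\lambda$, $\Gamma\le c\sigma^2$ and*

$$\tfrac12\mathrm{CV}\le L(\widehat\beta)\le\mathrm{CV}.\tag{5}$$

*Then, with $g=\nu+\sqrt\Gamma/\sigma$,*

$$\delta\big(\widehat\beta(\hat\lambda)\big)\le(1+Cg)\inf_\Lambda\bar\delta+C\sigma g.$$

*Proof.* By (4), $\mathrm{CV}\ge1-C\nu\ge1/2$, so Theorem 5.1 applies. For every $\lambda\in\Lambda$,

$$\delta(\widehat\beta)^2\le L(\widehat\beta)-L(0)+\max_k|o_k(\widehat\beta)|\le\mathrm{CV}(\lambda)-L(0)+\max_k|o_k(\widehat\beta)|.$$

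Now use (4), Theorem 5.1 and (3). □

Condition (5) involves only quantities that cross-validation already computes.

## 6. Refitting at the same budget

In the budget form, (5) is automatic when the gap is small. We now show that the additive term $\sqrt\Gamma$ can also be removed. This matters because $\Gamma$ is typically at least of order $\bar\delta^{\,2}$, and it can be much larger.

For $r=j\nu$ with $j$ an integer in $[1,B/\nu+1]$, define the compact shell

$$H(t,r)=\{\beta:P(\beta)\le t,\ r-\nu\le\|\beta\|\le r\}.$$

For a nonempty shell $H$, put $E_I(H)=\min_H\sqrt{L_I}-\sqrt{L_I(0)}$. The next lemma shows that this quantity is nearly determined by the radius and the width of $H$, whatever its shape.

**Lemma 6.1** (Two-sided bound on a shell). *On $\mathcal E$, let $I$ be the full sample or a training sample, of size $N$. For every nonempty $H=H(t,r)$, with $R=\sqrt{1+r^2}$, $a=R-1$ and $x=w(H)/\sqrt N$:*

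*(a) $E_I(H)\ge a-x-Cr\nu$;*

*(b) $E_I(H)\le a-z+2|z|a/R+Cr\nu$ for every real $z\le\min\{x,R/4\}$.*

*Proof.* Fix $r$, condition on $\varepsilon$, and put $b=\|\varepsilon\|/\sqrt N=1+O(\nu)$. For $0\le z\le R/4$,

$$\sqrt{(b-z)^2+r^2}-b=\sqrt{(1-z)^2+r^2}-1+O(r\nu).\tag{6}$$

Indeed, the derivative of the left side in $b$ is at most 2 in absolute value. It is at most $2r^2$ in absolute value when $r\le1$, because then $b-z\ge1/2$.

(a) The claim is trivial if $x>2R$. For each integer $1\le i\le2R\sqrt N/r+1$, let $U_i$ be the closure of the union of the shells $H(t,r)$ of width at most $ir$. By (F4), $w(U_i)\le ir$. With $W$ and $Z$ as in (F2), it is likely that, throughout $U_i$,

$$\langle Z,\beta\rangle\le ir+Cr\sqrt\ell,\qquad N^{-1}\|\varepsilon+\|\beta\|W\|^2\ge b^2+r^2-C\nu(r+r^2).$$

By (F2), it is therefore likely that $\sqrt{L_I}\ge\sqrt{b^2+r^2}-ir/\sqrt N-Cr\nu$ on $U_i$. Take the least $i$ with $w(H)\le ir$, and use (6) with $z=0$.

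(b) It suffices to treat $z\ge0$, since the case $z<0$ follows from $z=0$. For each integer $0\le i\le R\sqrt N/(4r)$, intersect the nonempty shells $H(t,r)$ of width at least $ir$, if there are any. By (F4) and (F3), the intersection contains a nonrandom finite set $V_i$ whose width lies in $[(i-1)r,ir]$.

Let $Z=X^\top\varepsilon/\|\varepsilon\|$, and let $X^\perp$ be the projection of the columns of $X$ orthogonally to $\varepsilon$. These are independent, and

$$\|\varepsilon-X\beta\|^2=(\|\varepsilon\|-\langle Z,\beta\rangle)^2+\|X^\perp\beta\|^2.$$

Let $\beta_i$ maximize $\langle Z,\cdot\rangle$ over $V_i$. Since $\beta_i$ depends only on $Z$, it is likely that

$$|\langle Z,\beta_i\rangle-ir|\le Cr\sqrt\ell,\qquad\|X^\perp\beta_i\|\le r(\sqrt N+C\sqrt\ell).$$

Given $H$ and $z$, take $i=\lfloor z\sqrt N/r\rfloor$, so that $\beta_i\in H$. Together with (6), this gives $E_I(H)\le\sqrt{(1-z)^2+r^2}-1+Cr\nu$. Finally, $(1-z)^2+r^2=(R-z)^2+2za$, whose square root is at most $R-z+2za/R$. □

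**Theorem 6.2** (Oracle inequality for the refit). *Under Assumption 2.1 there are $c_0,C>0$, depending only on $K$, such that the following hold on $\mathcal E$, and hence with probability at least $1-\alpha$. Write $g(t)=\nu+\sqrt{\Gamma(t)}/\sigma$.*

*(a) Every regular budget $t$ with $\Gamma(t)\le c_0\sigma^2$ satisfies*

$$\delta\big(\widehat\beta(t)\big)\le\big(1+Cg(t)\big)\min_k\delta\big(\widehat\beta_{-k}(t)\big)+C\sigma\nu.$$

*(b) Let $\hat t$ minimize $\mathrm{CV}$ over any set $\Lambda$ of regular budgets, possibly depending on the data. If $\Gamma(\hat t)\le c_0\sigma^2$, then*

$$\delta\big(\widehat\beta(\hat t)\big)\le\big(1+Cg(\hat t)\big)\inf_{t\in\Lambda}\bar\delta(t)+C\sigma\sqrt{\frac{\log(nB/\alpha)}n}.$$

*Proof.* Part (b) follows from (a) and Theorem 4.2. For (a), fix $t$ and $k$. Let $H_1=H(t,r_1)$ contain $\widehat\beta$ and let $H_2=H(t,r_2)$ contain $\widehat\beta_{-k}$. We may assume $r_1>r_2$, since otherwise the claim is immediate.

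Define $R_i$ and $a_i$ as in Lemma 6.1, and put $x_i=w(H_i)/\sqrt n$. On the training sample the normalized widths are $\kappa x_i$, where $\kappa=\sqrt{K/(K-1)}>1$. Write $E$ and $E'$ for $E_I$ on the full and training samples. Optimality of the two fits gives

$$E(H_1)\le E(H_2),\qquad E'(H_2)\le E'(H_1).\tag{7}$$

Put

$$D=a_1-a_2>0,\qquad\eta=a_2-E'(H_2),\qquad\psi=ga_1+r_1\nu.$$

*Step 1: a coarse bound.* By Proposition 2.4 and (4), $L(\widehat\beta)\ge\mathrm{CV}-\Gamma\ge1/4$. Theorem 5.1 then gives $L_{-k}(\widehat\beta)\ge(1-Cg)R_1^2$. By Proposition 2.4, a bound of the same form holds for $L_{-k}(\widehat\beta_{-k})$. Thus $E'(H_2)\ge a_1-CgR_1$, that is, $D+\eta\le CgR_1$. Lemma 6.1(b) with $z=0$ gives $\eta\ge-Cr_2\nu$. Hence

$$D+|\eta|+\psi\le CgR_1,\qquad R_2=R_1-D\ge R_1/2.$$

Each $z$ used below therefore has $|z|\le CgR_1\le R_2/4$, and the error terms in Lemma 6.1 are at most $C\psi$.

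*Step 2: the inner shell on the full sample.* Lemma 6.1(a) on the training sample gives $x_2\ge(\eta-Cr_2\nu)/\kappa$. Take this lower bound as $z$ in Lemma 6.1(b) on the full sample. Then

$$E(H_2)\le a_2-\eta/\kappa+C\psi.$$

*Step 3: the outer shell must be wide.* Lemma 6.1(a) on the full sample, together with (7) and Step 2, gives

$$x_1\ge a_1-E(H_1)-Cr_1\nu\ge D+\eta/\kappa-C\psi.$$

*Step 4: the outer shell on the training sample.* Take $\kappa$ times the last lower bound as $z$ in Lemma 6.1(b) on the training sample. By (7),

$$a_2-\eta=E'(H_2)\le E'(H_1)\le a_1-\kappa D-\eta+C\psi.$$

The term $\eta$ cancels, which leaves $(\kappa-1)D\le C\psi$.

*Step 5: conclusion.* Since $a_1R_1\le r_1^2$,

$$r_1^2-r_2^2=D(R_1+R_2)\le Cgr_1^2+C\nu r_1(1+r_1).$$

Dividing by $r_1$ gives $r_1-r_2\le Cgr_1+C\nu$. Finally, $\delta(\widehat\beta)\le r_1$ and $r_2\le\delta(\widehat\beta_{-k})+\nu$. □

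*Remark* 6.3 (Why no stability is needed). The proof never shows that $\widehat\beta$ is close to $\widehat\beta_{-k}$. A worse shell can win on the full sample only by being wider, and width counts for more on a smaller sample. Such a shell would therefore already have won during training.

*Remark* 6.4 (Several penalties). For $J$ penalties, a union bound replaces $\alpha$ by $\alpha/J$, and (4) allows $\mathrm{CV}$ to be minimized over all of them jointly. So $\tau$ can be tuned over a grid of polynomial size at no cost in rate. By conditioning, the results also cover two-stage L-PASSO with any pilot computed from independent data.

### 6.1. *Rates, and the log penalty*

The gap condition can be built into the search, without knowledge of $\sigma$.

**Corollary 6.5.** *Let $\Lambda$ consist of the regular budgets with $\Gamma\le c_0\mathrm{CV}/2$, and suppose $t^*=P(\beta^*)<\infty$.*

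*(a) Suppose that, for some $\rho\in[\nu,c]$ and all $r\ge\sigma\nu$,*

$$w\big(\{\Sigma^{1/2}(\beta-\beta^*):P(\beta)\le t^*,\ \delta(\beta)\le r\}\big)\le\rho r\sqrt n.$$

*Then on $\mathcal E$ we have $t^*\in\Lambda$ and $\delta(\widehat\beta(\hat t))\le C\sigma\rho$.*

*(b) Let $\Sigma_{jj}\le1$, and let $\beta^*$ have $s\ge1$ nonzero entries, with $s\log(ep/s)\le cn$. On its domain let $P(\beta)=\|\beta\|_0$, or let $P(\beta)=\sum_j\log(1+|\beta_j|/\tau)$ with $\tau\le\sigma^2/(4ns^2\|\beta^*\|_\infty)$. Then on $\mathcal E$,*

$$\delta\big(\widehat\beta(\hat t)\big)^2\le C\sigma^2\,\frac{s\log(ep/s)+\log(nB/\alpha)}n.$$

*Proof.* (a) Let $H=H(t^*,r)$ contain a training fit at $t^*$. Since $\beta^*$ is feasible, $E_I(H)\le0$. Lemma 6.1(a) gives $\min\{r,r^2\}/3\le a\le C\rho r$. Hence $r\le C\rho$ and $E_I(H)\ge-C\rho^2$.

It follows that $t^*$ is regular, $\bar\delta(t^*)\le C\rho$, and $\mathrm{TR}(t^*)\ge L(0)-C\rho^2$. By (4), $\mathrm{CV}(t^*)\le L(0)+C\rho^2\le2$. So $\Gamma(t^*)\le C\rho^2$ and $t^*\in\Lambda$. Moreover $\Gamma(\hat t)\le c_0\mathrm{CV}(t^*)/2\le c_0$, and Theorem 6.2(b) applies.

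(b) Work in the original coordinates. For the log penalty let $M=\|\beta^*\|_\infty$ and $u=\sqrt{M\tau}$. Then $t^*\le s\log(1+M/\tau)\le2s\log(1+u/\tau)$. A feasible $\beta$ therefore has at most $2s$ entries larger than $u$ in magnitude. By concavity, its other entries have $\ell_1$ norm at most $2su\le\sigma/\sqrt n\le r$.

These small entries contribute at most $r\sqrt{2\log(2p)}$ to the width. The rest of $\Sigma^{1/2}(\beta-\beta^*)$ has norm at most $2r$ and lies in the span of at most $3s$ columns of $\Sigma^{1/2}$. A union bound over these spans shows that it contributes at most $Cr\sqrt{s\log(ep/s)}$. For $\|\beta\|_0$ only the second contribution is present. Apply (a). □

## 7. Sharpness

In these examples $\Sigma=I$, $\beta^*=0$ and $\sigma=1$. The $e_j$ are coordinate vectors, and $\kappa=\sqrt{K/(K-1)}$.

**Proposition 7.1** (Regularity and the logarithm). *Let $P(0)=0$, $P(re_j)=j$ for $j\le p$, and $P=\infty$ elsewhere. Select among all budgets by a single split into halves. The path contains $\beta^*$, yet the selected training fit has $\delta=r$ with probability tending to one in both of the following cases.*

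*(a) $n$ and $r>0$ are fixed, and $p\to\infty$.*

*(b) $n\to\infty$, $p=\lceil e^n\rceil$ and $r=\sqrt{\log n/n}$. Here all budgets are regular for $B=2$, with probability tending to one.*

*Proof.* Given the noise in either half, the errors of the points $re_j$ on that half are i.i.d. and continuous. Each is below the error of $0$ with a probability $\pi>0$. Among the points that beat $0$ in training, every lower record lies on the path. Among $M$ i.i.d. continuous variables there are $(1+o_p(1))\log M$ records.

In (a), the number of path points thus tends to infinity, and one of them beats $0$ in validation.

In (b), let $N=n/2$. When $\|\varepsilon\|\ge\frac34\sqrt N$ and $\|X_j\|^2\le\frac32N$, the point $re_j$ beats $0$ as soon as $X_j^\top\varepsilon/\|\varepsilon\|>r\sqrt N$. So $\pi\ge n^{-1/3}$ in both halves, with probability tending to one. The path then has at least $n/2$ points, and one of them beats $0$ in validation. Regularity holds because $\max_j\|X_j\|=O_p(\sqrt n)$ and $r\to0$. □

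**Proposition 7.2** (The same multiplier can fail). *For every $D>0$ there is a sequence of penalties with the following property. With probability tending to one, $\mathrm{CV}$ has a regular minimizer $\hat\lambda$ over $(0,\infty)$ at which $\bar\delta$ and $\Gamma$ are $o(1)$, but $\delta(\widehat\beta(\hat\lambda))=D$.*

*Proof.* Let $p=n+1$, $r=n^{-1/4}$ and $V=\{\beta:\beta_1=0,\ \|\beta\|\le r\}$. Put $P=1$ on $V$, $P(De_1)=0$, and $P=\infty$ elsewhere. On a sample of size $N\asymp n$,

$$\min_VL_I=1-2r\sqrt{n/N}+O_p(n^{-1/2}),\qquad L_I(De_1)=1+D^2+O_p(n^{-1/2}).$$

Take $\hat\lambda=D^2+(1+\kappa)r$. Up to $O_p(n^{-1/2})$, the best objective value in $V$ is $1+D^2-(\kappa-1)r$ on each training sample and $1+D^2+(\kappa-1)r$ on the full sample. So the training fits lie in $V$, while the refit is $De_1$.

Any other multiplier gives either the same training fits or $\mathrm{CV}\ge1+D^2/K-o_p(1)$. Since $\mathrm{CV}(\hat\lambda)=1+o_p(1)$, the value $\hat\lambda$ is a minimizer. □

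The refit fails at every larger minimizer too. Thus (5) cannot be dropped, even when ties are broken toward heavier penalties.

**Proposition 7.3** (A gap condition is necessary). *For every $D>0$ there are a constant $B$ and a sequence of penalties with values in $\{0,\infty\}$ such that, with probability tending to one, the budget $0$ is regular, $\bar\delta=o(1)$, and $\delta(\widehat\beta)=D$.*

*Proof.* The domain consists of the points $De_j$, $j\le\lceil e^{An}\rceil$, together with a centered ball of radius $a/\sqrt n$ in $n^2$ further coordinates. The constants $A$ and $a<1/\kappa$ are chosen below.

On a sample of size $N$, the singular values of the second block of the design are $n(1+o_p(1))$. So the minimum of $\sqrt{L_I}$ over the ball is $1-a\sqrt{n/N}+o_p(1)$, for the full and training samples.

Let $b=(1-1/\kappa)/2$. When $\|\varepsilon\|\le2\sqrt n$, a lower bound on the Gaussian density gives $\mathbb P(\|\varepsilon-DX_j\|\le b\sqrt n\mid\varepsilon)\ge e^{-A_0n}$ for some $A_0>0$. With $A=A_0+1$, some $De_j$ has $\sqrt L\le b$ with probability tending to one.

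On a training sample, $\mathbb P(\|\varepsilon-DX_j\|\le b'\sqrt N)\le(Cb'/D)^N$. For a sufficiently small $b'\in(0,1)$, a union bound shows that every $De_j$ has $\sqrt{L_{-k}}>b'$ with probability tending to one.

Choose $a$ by $1-a\kappa=b'/2$, and take $B=\max\{D,4/b'\}$. The ball wins on every training sample. It loses on the full sample, because $1-a>2b$. □

## 8. Discussion

**Relation to other estimators.** Theorem 6.2 applies equally to the log penalty, SCAD, MCP, bridge penalties, best subsets, rank constraints and the LASSO. With a fixed number of folds, discontinuity of the estimator does not prevent accurate tuning. What can matter is how the tuning value is carried over to the full sample. A budget carries over safely whenever the gap is small, whereas a multiplier needs a check such as (5).

**Limitations.** The proofs use Gaussian design and noise. They concern global minimizers, which can be hard to compute. The constants are not optimized and depend on $K$, so leave-one-out cross-validation is not covered. As in the classical oracle inequalities, the benchmark is the best accuracy at the training sample size. A pilot fitted on the same data makes the penalty random, which is outside Assumption 2.1. Finally, the guarantees are for prediction error and do not assert exact support recovery.
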